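# Reusing a Trusted Dataset over an Arbitrary Number of Adaptive Rounds: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against a Byzantine majority consult one small trusted dataset in every round, and every published answer leaks information about it. We determine how large such a dataset must be, for every bounded learning or estimation problem. Let $n^*$ be the number of samples needed to solve one instance *replicably*, so that two independent samples usually give the same output. Then $T\ge n^*$ adaptively chosen instances need $\tilde\Theta(\sqrt{Tn^*})$ samples, up to a fixed slack in accuracy. For $T\le n^*$ they need $\tilde\Omega(T)$. Replicability is therefore necessary for reuse, and it determines the cost. The lower bound replaces fingerprinting codes by an entropy argument that applies to arbitrary tasks. As consequences, repeated classification costs $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(T)$ samples according to whether the Littlestone dimension is finite, and we find the optimal error, with its exact constant, for validating gradients proposed by untrusted workers.

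## 1 Introduction

A distributed learning system can survive a majority of Byzantine workers if the master holds some clean data (Cao and Lai 2019; Xie et al. 2019). Liu et al. (2023) carry this idea to high dimensions. They assume that the attackers know nothing about the clean set, and state that a set of size logarithmic in $T$ protects $T$ iterations.

However, the assumption does not survive the first iteration, because each broadcast model depends on the clean data. We show in Proposition 1 that attackers can exploit this, and that the multi-round guarantee of Liu et al. fails. The question behind that guarantee is a general one. *Given a statistical task, how many clean samples are needed to solve $T$ instances of it, each chosen after seeing the earlier answers?*

This question has been studied extensively in adaptive data analysis. For estimating a bounded mean to constant accuracy, the answer is $\tilde\Theta(\sqrt T)$ (Dwork et al. 2015; Steinke and Ullman 2015; Bassily et al. 2016). Two gaps remain for general tasks. Firstly, the upper bounds rest on sufficient conditions such as differential privacy, and it is unclear whether any such condition is necessary. Secondly, the lower bounds are built task by task, mostly from fingerprinting codes for means.

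In this paper, we close both gaps. The answer is governed by the replicable sample complexity $n^*$ of Impagliazzo et al. (2022), a quantity whose definition involves no adaptivity. The argument has three parts.

1. Any master that survives $T$ rounds with $N$ samples yields a one-round algorithm with replicability error $\tilde O(\sqrt{N/T})$.
2. Replicability error $\rho$ with $N$ samples can be traded for constant replicability error with $\tilde O(N\rho^2)$ samples. Hence $n^*=\tilde O(N^2/T)$.
3. Conversely, bootstrapping a replicable algorithm supports $T\ge n^*$ rounds with $\tilde O(\sqrt{Tn^*})$ samples.

The first part also covers tasks with a promise, such as the promise that some workers are honest. We use it to settle the cost of reusing a clean set to choose among proposed gradients.

## 2 Preliminaries

### 2.1 Problem Statement of Trusted Data Reuse

A *task* consists of finite sets $\mathcal X$ and $\mathcal Y$, a family $\mathcal P$ of distributions on $\mathcal X$, and a set $A(P)\subseteq\mathcal Y$ of acceptable answers for each $P\in\mathcal P$. None of our bounds involves $|\mathcal X|$ or $|\mathcal Y|$, so continuous problems may be discretized as finely as desired.

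**Definition 1.** (Reuse game) The master holds $Z_1,\dots,Z_N$, drawn i.i.d. from a distribution $Q$. The adversary knows $Q$ and the master's strategy, but not the sample or the master's coins. In round $t=1,\dots,T$, the adversary uses the earlier answers to pick a map $\phi_t$ such that the law $Q_t$ of $\phi_t(Z)$, $Z\sim Q$, lies in $\mathcal P$. The master receives $\phi_t(Z_1),\dots,\phi_t(Z_N)$ and publishes $y_t$.

The master *survives $T$ rounds* if, for every $Q$ and every adversary, with probability at least $0.99$ we have $y_t\in A(Q_t)$ for all $t$.

The master may be randomized and may remember everything. In distributed learning, $\phi_t(z)=\nabla f(\mathbf w_t,z)$.

**Definition 2.** (Learning problem) A learning problem is a function $\ell:\mathcal Y\times\mathcal U\times\mathcal X\to[-1,1]$, with error
$$\operatorname{err}(y,P)=\max_{u\in\mathcal U}\ \mathbb E_{x\sim P}\,\ell(y,u,x).$$
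We assume the maximum is attained. At accuracy $\varepsilon$, the associated task has $\mathcal P$ equal to all distributions and $A_\varepsilon(P)=\{y:\operatorname{err}(y,P)\le\varepsilon\}$. We write $N(T,\varepsilon)$ for the least $N$ with which some master survives $T$ rounds.

This covers minimization of any bounded loss, where $u$ is a competitor and $\ell$ is a difference of losses. It covers bounded mean estimation in any norm, where $u$ is a dual vector. It also covers quantiles, and stationary points of objectives with bounded gradients.

### 2.2 Problem Statement of Replicable Learning

**Definition 3.** (Impagliazzo et al. 2022) An algorithm $\mathcal A(x;r)$, with sample $x\in\mathcal X^n$ and random seed $r$, is *$\rho$-replicable* if for every $P$ and independent $x,x'\sim P^n$,
$$\Pr[\mathcal A(x;r)\ne\mathcal A(x';r)]\le\rho .$$
We write $n^*(\varepsilon)$ for the least $n\ge0$ such that some $0.1$-replicable algorithm has error at most $\varepsilon$ with probability at least $0.9$, for every $P$.

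A *solver* is a map $\kappa$ from $\mathcal X^N$ to distributions on $\mathcal Y$. Its output law under $P$ is $\nu_P=\mathbb E_{x\sim P^N}\kappa(x)$.

Let $H^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. We use the following standard facts.

- $H$ is a metric, $H^2$ is jointly convex, and $\mathrm{TV}^2\le H^2\le\min(2,\mathrm{KL})$.
- The *overlap* $\sum_y\min(p_y,q_y)$ is at least $\frac12(\sum_y\sqrt{p_yq_y})^2$.
- (Correlated sampling; Holenstein 2007) One seed can generate a draw from every law on $\mathcal Y$, so that the draws from $p$ and $q$ differ with probability at most $2\,\mathrm{TV}(p,q)$.

## 3 Reusable Learning

Let $\mathcal A$ be an $n$-sample algorithm as in the definition of $n^*(\varepsilon)$.

> **Algorithm 1: One round of reuse**
>
> **Input:** The empirical law $\hat P$ of $\phi_t(Z_1),\dots,\phi_t(Z_N)$.
> **Parameter:** Slack $\gamma\in(0,1]$.
>
> Repeat the following trial at most $R=\lceil6\ln(200T)\rceil$ times.
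> 1. Draw a fresh seed $r$. For each $y$, let $p_y=\Pr_{x\sim\hat P^n}[\mathcal A(x;r)=y]$.
> 2. Let $s_y=\min\{p_y,\ 1-(\operatorname{err}(y,\hat P)-\varepsilon)/\gamma\}$ and $s=\max_ys_y$.
> 3. Draw $v\sim\mathcal N(s,\ 1/(1000\ln N))$.
> 4. If $v>0.7$ and $s>0.55$, publish $\arg\max_y s_y$ and end the round.
>
> If no trial succeeds, publish a fixed default answer.

(1) *Bootstrapping.* Replicability under $\hat P$ means that, for many seeds, a single answer receives most of the probability.

(2) *Scoring.* An answer scores highly only if it is both dominant and empirically accurate. Deleting one clean sample cannot change which answer is dominant.

(3) *Noisy release.* What remains to leak is the score. Deleting one sample can move $p_y$ by $n/N$, but the root mean square change over all deletions is only $O(\sqrt n/N)$. This is the source of the factor $\sqrt{n^*}$.

## 4 Theoretical Analysis

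We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Throughout, $T\ge3$, $\gamma\in(0,1]$ and $\Lambda=\ln(T/\gamma)$. All proofs are in the appendix.

### 4.1 Upper Bound

**Theorem 1.** *For every learning problem, if $n=\max\{1,n^*(\varepsilon)\}\le T$, then Algorithm 1 gives*
$$N(T,\varepsilon+\gamma)\lesssim\frac{\Lambda}{\gamma}\sqrt{T\,(n+\gamma^{-2})}.$$

### 4.2 Minimax Lower Bound

**Theorem 2.** *For every learning problem,*
$$N(T,\varepsilon)\gtrsim\min\left\{\frac T{\Lambda^3},\ \frac{\gamma\sqrt{T\,n^*(\varepsilon+\gamma)}}{\Lambda^{3/2}}\right\}.$$

Together, Theorems 1 and 2 give our main result. Whenever $1\le n^*(\varepsilon-\gamma)\le T$,
$$\boxed{\ \frac{\gamma}{\Lambda^3}\sqrt{T\,n^*(\varepsilon+\gamma)}\ \lesssim\ N(T,\varepsilon)\ \lesssim\ \frac{\Lambda}{\gamma^2}\sqrt{T\,n^*(\varepsilon-\gamma)}\ }\tag{1}$$

If $T\le n^*(\varepsilon+\gamma)$, Theorem 2 gives $\tilde\Omega(T)$ for fixed $\gamma$. In that range, using fresh data in each round is optimal up to logarithms and the cost of one round.

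Theorem 2 follows from two results of independent interest. The first concerns arbitrary tasks, and needs a general form of accuracy slack.

**Definition 4.** (Relaxation) For an integer $a\ge1$, a task $(\mathcal P',A')$ is an *$a$-relaxation* of $(\mathcal P,A)$ if the following holds for every $b\ge1$, every $P\in\mathcal P'$ and every choice of $b$ points of $\mathcal X$. Let $\hat P$ be the empirical law of these points together with $(a-1)b$ independent draws from $P$. Then $\Pr[\hat P\notin\mathcal P]\le1/b$, and each fixed $y\notin A'(P)$ satisfies $\Pr[\hat P\in\mathcal P,\ y\in A(\hat P)]\le1/b$.

**Theorem 3.** (Reuse forces replicability) *Suppose a master with $N\ge1$ samples survives $T$ rounds of a task, and let $(\mathcal P',A')$ be an $a$-relaxation of it. Then there is an $N$-sample solver $\kappa$ such that, for every $P\in\mathcal P'$,*
$$\nu_P\big(A'(P)\big)\ge0.98-\frac2T,\qquad \mathbb E_{x,x'\sim P^N}H^2\big(\kappa(x),\kappa(x')\big)\le h:=\frac{12N\ln(4aN^2T^2)}T .$$

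By correlated sampling, $\kappa$ can be run $2\sqrt h$-replicably on $\mathcal P'$.

**Theorem 4.** (Trading replicability for samples) *There is a universal $c>0$ with the following property. Consider a learning problem and a solver with $N\ge1$ samples such that, for every $P$,*
$$\nu_P(A_\varepsilon(P))\ge0.97,\qquad \mathbb E_{x\sim P^N}\mathrm{TV}(\kappa(x),\nu_P)\le\rho .$$
*Let $\lambda=\ln(3N/\gamma)$.*

*(a) If $\rho\le c/\lambda$, then $n^*(\varepsilon+\gamma)\lesssim(N\rho^2+\gamma^{-2})\lambda^2$.*

*(b) If $N\rho^2\le c$, then $n^*(\varepsilon)=0$.*

Every $\rho$-replicable algorithm satisfies the second hypothesis. So the familiar $1/\rho^2$ cost of replicability is unavoidable, up to logarithms and slack, in every learning problem that needs data.

We next specialize to agnostic binary classification against a class $\mathcal C$. Let $N_{\mathcal C}(T,\varepsilon)$ be the supremum of $N(T,\varepsilon)$ over restrictions of $\mathcal C$ to finite domains.

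**Corollary 1.** *Fix $0<\varepsilon\le0.01$ and a class $\mathcal C$ of finite VC dimension with $|\mathcal C|\ge2$. Then $N_{\mathcal C}(T,\varepsilon)=\tilde\Theta(\sqrt T)$ if $\mathcal C$ has finite Littlestone dimension, and $N_{\mathcal C}(T,\varepsilon)=\tilde\Theta(T)$ otherwise.*

For example, no method of fitting thresholds on the line beats sample splitting by more than logarithmic factors.

**Remark 1.** The lower bounds also hold if the master receives a full description of $\phi_t$. See the end of Appendix A.4.

## 5 Application in Distributed Learning under Byzantine Attack

Suppose there are $m$ workers, of which a fraction $\alpha$ are honest. We first show that leakage breaks an existing guarantee.

**Proposition 1.** *For all large $d$, there is a $d$-dimensional instance that satisfies the hypotheses of Theorem 4 of Liu et al. (2023), with a fixed set of attackers and $T=d+1$. That theorem bounds the final error by $O(d^{-1/4}\sqrt{\ln d})$. The actual error is at least $d^{1/4}/2$, with probability tending to one.*

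The attack needs many rounds, so it does not bear on their one-round results.

By Theorem 2, a clean set of logarithmic size cannot support $T$ rounds on its own. Any such guarantee must come from the promise that some workers are honest. This promise supplies a list of $k$ vectors, one of which lies within some distance $\zeta$ of the true gradient. Accurate honest reports give $k=\lfloor1/\alpha\rfloor$. For noisy reports, list-decodable mean estimation gives $k=O(1/\alpha)$ (Charikar et al. 2017; Diakonikolas et al. 2021).

We therefore consider the following game. In each round the adversary picks $\phi_t$, with values in $\mathbb R^d$ and mean $\mu_t$, whose centered one-dimensional marginals are $\sigma$-sub-Gaussian. It also hands the master $k$ vectors, one of which is within $\zeta$ of $\mu_t$. The master publishes an estimate $g_t$.

**Theorem 5.** *(a) In every dimension, some master achieves, with probability at least $0.99$,*
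$$\max_{t\le T}\|g_t-\mu_t\|_2\le(k-1)\,\sigma\sqrt{\frac{2\ln(100kT)}N}+k\zeta .$$

*(b) Fix $k\ge2$ and $\eta\in(0,1)$, and let $\zeta=\sigma/\sqrt N$. Let $N\to\infty$ with $\ln N=o(\ln T)$ and $\ln T=o(N)$. Then for large $N$ no master achieves error $(1-\eta)(k-1)\sigma\sqrt{2\ln T/N}$ with probability $0.99$, even when $d=1$.*

Thus dimension-free error with logarithmic dependence on $T$ is attainable, and its price is exactly the factor $k-1$. The optimal master uses its clean data only to confirm something that the adversary already knows. Part (b) concerns gradient estimation from lists under adversarial queries. It makes no claim about masters that track worker identities, or about final optimization error.

## 6 Conclusion

The cost of reusing a trusted dataset for $T\ge n^*$ rounds is the geometric mean of $T$ and the replicable sample complexity $n^*$. Every bound on replicable learning therefore becomes a bound on data reuse, and conversely.

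The characterization is statistical, and neither the master nor the adversary is claimed to be efficient. It is tight up to logarithms, the accuracy slack $\gamma$, and powers of $1/\gamma$. The exact dependence on accuracy for general problems is not determined here.

## A Appendix

We review related work, compare Algorithm 1 with the route through privacy, and then give the proofs.

### A.1 Related Work

**Upper bounds for reuse.** Dwork et al. (2015) and Bassily et al. (2016) derive reuse from differential privacy. Russo and Zou (2016) control bias through mutual information. Our proof of Theorem 1 uses the leave-one-out KL accounting of Feldman and Steinke (2018). Its variance calculation is close to the analysis by Blanc (2023) of subsampled queries with few possible outputs. The principle that predictable answers leak nothing, used in Theorem 5(a), underlies several holdout methods, such as that of Nakkiran and Błasiok (2018).

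**Lower bounds for reuse.** Hardt and Ullman (2014) and Steinke and Ullman (2015) identify sample points with fingerprinting codes and then blank them out. We keep their blanking step, but identify points through the posterior, so that nothing depends on the task. Livni (2022) proves lower bounds for gradient queries, and Cohen et al. (2026) study deterministic masters. Ligett and Shenfeld (2019) characterize when a given sample-accurate mechanism generalizes. Our results instead characterize the sample complexity of the problem.

**Replicability.** Impagliazzo et al. (2022) observed that a $\rho$-replicable algorithm can be reused about $1/\rho$ times. Bun et al. (2023) and Kalavasis et al. (2023) relate replicability to privacy and other stability notions. Those results compare sufficient conditions for reuse. To our knowledge, the converse in Theorem 3, the general trade in Theorem 4, and the law (1) are new.

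### A.2 Comparison with the Indirect Method Based on Privacy

One can convert a replicable algorithm into a private one (Bun et al. 2023), and then apply composition and the transfer theorem of Bassily et al. (2016). At constant accuracy this costs $\tilde O(n^*\sqrt T)$ samples. Algorithm 1 saves a factor $\sqrt{n^*}$, and Theorem 2 shows that no further polynomial saving is possible for any problem.

### A.3 Proof of Theorem 1

Take $N=\lceil C\gamma^{-1}\Lambda\sqrt{T(n+\gamma^{-2})}\rceil$ with $C$ large. Since $T\ge n$, we have $N\ge50n$ and $N\ge100/\gamma$. A superscript $(i)$ denotes a quantity computed after deleting sample $i$.

**Lemma 1.** *For every dataset and seed, $|s_y-s_y^{(i)}|\le0.02$ for all $y$ and $i$, and $\sum_i(s-s^{(i)})^2\le4(n+\gamma^{-2})/N$.*

*Proof.* Generate the bootstrap sample from $n$ uniform indices in $[N]$. Let $f_y$ indicate that the output is $y$, and let $\chi_i$ indicate that index $i$ is drawn. Put $q=\mathbb E\chi_i\le n/N$. Then $p_y^{(i)}=\mathbb E[f_y\mid\chi_i=0]$, so
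$$|p_y^{(i)}-p_y|\le q,\qquad p_y^{(i)}-p_y=-\frac{\operatorname{Cov}(f_y,\chi_i)}{1-q}.$$
The covariance matrix of $(\chi_i)$ has diagonal $q(1-q)$ and equal off-diagonal entries in $[-q^2,0]$. Its norm is therefore at most $q$. Hence $\sum_i\operatorname{Cov}(f_y,\chi_i)^2\le q\operatorname{Var}f_y\le qp_y$, and
$$\sum_i\sum_y(p_y^{(i)}-p_y)^2\le4n/N .$$
A deletion changes $\operatorname{err}(y,\hat P)$ by at most $2/N$. So $|s_y-s_y^{(i)}|\le\max\{|p_y-p_y^{(i)}|,\,2/(N\gamma)\}$, and both claims follow. ∎

Let $S$ be the clean sample. Let $\Pi$ record the adversary's coins and, for every trial, the seed, the value $v$ and the outcome.

**Lemma 2.** $I(S;\Pi)\lesssim TR\,(n+\gamma^{-2})\ln N/N$.

*Proof.* For each $i$, define a reference trial that ignores sample $i$. It draws $v$ with mean $s^{(i)}$ and the same variance. If $v\le0.7$, it publishes nothing. If $v>0.7$, it publishes $y'=\arg\max_ys^{(i)}_y$, with probability $1$ when $s^{(i)}>0.6$ and probability $1/2$ otherwise.

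If the real trial publishes $y$, then $p^{(i)}_y\ge s_y^{(i)}>0.53$, so $y=y'$. There are two cases.

- If $s^{(i)}>0.6$, then $s>0.55$, and the two outcomes agree given $v$.
- If $s^{(i)}\le0.6$, then $s\le0.62$. The real trial has $v>0.7$ with probability at most $N^{-2}$, and the outcome then contributes $\ln2$ to the divergence.

So the KL divergence from the real trial to the reference trial is at most $500\ln N\,(s-s^{(i)})^2+N^{-2}$. By Lemma 1, its sum over $i$ is $O((n+\gamma^{-2})\ln N/N)$, for every sample and history.

Let $\Pi^{(i)}$ be the transcript generated by reference trials. Its law depends only on $S_{-i}$. Since the samples are independent,
$$I(S;\Pi)\le\sum_iI(Z_i;\Pi\mid S_{-i})\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Pi\mid S)\,\|\,\mathrm{law}(\Pi^{(i)}\mid S_{-i})\big).$$
Now apply the chain rule over at most $TR$ trials. ∎

**Every round has a successful trial.** Replicability under $\hat P$ gives
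$$\mathbb E_r[1-\max_yp_y]\le\mathbb E_r\Big[1-\sum_yp_y^2\Big]\le0.1 .$$
So at least half of the seeds have an answer with $p_y\ge0.8$. By the accuracy of $\mathcal A$, the seeds for which such an answer has $\operatorname{err}(y,\hat P)>\varepsilon$ have probability at most $1/8$.

Thus $s\ge0.8$ with probability at least $3/8$, and each trial succeeds with conditional probability at least $3/16$. With probability at least $0.995$, every round has a success. A successful trial satisfies $\operatorname{err}(y_t,\hat P)\le\varepsilon+\gamma/2$.

**The answers generalize.** Let $u_t$ attain $\operatorname{err}(y_t,Q_t)$, and put $\psi_t(z)=\ell(y_t,u_t,\phi_t(z))$. This function is determined by $\Pi$. Let $E$ be the event that $\mathbb E_Q\psi_t-\frac1N\sum_j\psi_t(Z_j)>\gamma/2$ for some $t$.

If $S$ and $\Pi$ were independent, Hoeffding's inequality would give $E$ probability at most $Te^{-N\gamma^2/8}$. Data processing for KL divergence therefore yields
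$$\Pr(E)\le\frac{I(S;\Pi)+\ln2}{N\gamma^2/8-\ln T}\le0.005,$$
by Lemma 2 and the choice of $N$. If every round has a success and $E$ does not occur, all errors are at most $\varepsilon+\gamma$. ∎

### A.4 Proof of Theorem 3

Let $b=4N^2T^2$ and $M=ab$, and let $Q$ be uniform on $[M]$. Fix a point $x_0\in\mathcal X$ and a finitely supported prior $\pi$ on $\mathcal P'$. We condition throughout on the sample $S\in[M]^N$ having distinct entries. This changes any probability by at most $N^2/(2b)$.

**The adversary.** Let $\Pi_t$ be everything the adversary has drawn or seen before round $t$. It computes the posterior of $S$ given $\Pi_t$, and forms the set of suspects
$$B_t=\{z\in[M]:\Pr(z\in S\mid\Pi_t)\ge1/T\}.$$
These probabilities sum to $N$, so $|B_t|\le NT$. It then draws $P_t\sim\pi$ and a fresh table $\xi_t\sim P_t^M$. It sets $\phi_t(z)=x_0$ on $B_t$, and $\phi_t(z)=\xi_t(z)$ elsewhere.

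A legal adversary stops if $Q_t\notin\mathcal P$. We analyze the version that never stops. By Definition 4, the two differ with probability at most $T/b$.

**Accuracy.** Given $\Pi_t$, $P_t$, $S$ and $y_t$, the table entries outside $S\cup B_t$ are still i.i.d. from $P_t$. Also $|S\cup B_t|\le b$. Condition on the values of $\phi_t$ at $b$ positions that include $S\cup B_t$, and apply Definition 4. For every $t$, this gives
$$\Pr[y_t\notin A'(P_t)]\le0.01+\frac{N^2}{2b}+\frac Tb+\frac1b\le\beta:=0.01+\frac1T.\tag{2}$$

**Total leakage.** The sample has entropy at most $N\ln M$. The chain rule gives
$$\sum_{t=1}^TI(S;y_t\mid P_t,\xi_t,\Pi_t)\le N\ln M.\tag{3}$$

**Small leakage gives stability.** Fix $t$ and a value of $\Pi_t$, and let $I$ be the corresponding conditional information. Let $\kappa(S,x)$ be the law of $y_t$ given this history, the sample $S$, and the table values $\xi_S=x$.

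The master's memory is independent of $(P_t,\xi_t)$ given the history and $S$. So $\kappa(S,x)$ depends neither on $P_t$ nor on the rest of the table. It also ignores the coordinates of $x$ that belong to suspects.

Let $S'$ be an independent draw from the posterior, and put $\bar\kappa(\xi)=\mathbb E_S\kappa(S,\xi_S)$. Then $I=\mathbb E\,\mathrm{KL}(\kappa(S,\xi_S)\|\bar\kappa(\xi))$. Since $H^2\le\mathrm{KL}$, the triangle inequality through $\bar\kappa(\xi)$ gives
$$\mathbb EH^2\big(\kappa(S,\xi_S),\kappa(S',\xi_{S'})\big)\le4I .$$
The samples $S$ and $S'$ share a point outside $B_t$ with probability at most
$$\sum_{z\notin B_t}\Pr(z\in S\mid\Pi_t)^2\le N/T .$$
When they share no such point, the two laws above depend on disjoint parts of the table. Hence, for $P\sim\pi$ and independent $x,x'\sim P^N$,
$$\mathbb EH^2\big(\kappa(S,x),\kappa(S',x')\big)\le4I+2N/T.\tag{4}$$

Define $\kappa_\pi(x)$ by averaging $\kappa(S,x)$ over a uniform round $t$, the history $\Pi_t$, and $S$ drawn from the posterior. By (2), its failure probability averaged over $\pi$ is at most $\beta$. By (3), (4) and joint convexity,
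$$\mathbb E_{P\sim\pi}\mathbb E_{x,x'}H^2(\kappa_\pi(x),\kappa_\pi(x'))\le\frac{4N\ln M+2N}T\le\frac h2 .$$

**Removing the prior.** Put
$$G(\kappa,P)=\frac{1-\nu_P(A'(P))}\beta+\frac2h\,\mathbb E_{x,x'\sim P^N}H^2(\kappa(x),\kappa(x')).$$
This is continuous and convex in $\kappa$, and the solvers form a compact convex set. We have shown that $\min_\kappa\mathbb E_\pi G\le2$ for every finitely supported $\pi$.

By the minimax theorem, the closed sets $\{\kappa:G(\kappa,P)\le2\}$ have the finite intersection property. So they have a common element. Both terms of $G$ are nonnegative, so each is at most $2$, which is the claim. ∎

**Described queries.** We use the one-time pad of Hardt and Ullman (2014). Identify $\mathcal X$ with a cyclic group, and attach $T$ independent uniform keys to each point of $[M]$. Describe $\phi_t$ by listing its values, each shifted by that point's $t$-th key. The entries for points outside the sample are then uniform and independent. So the master can simulate the description from $S$ and $\phi_t(S)$, and the same proof applies.

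### A.5 Proof of Theorem 4

**Part (a).** The new algorithm puts random weights on a small sample, and runs $\kappa$ on $N$ draws from the weighted sample. To prove stability, we transform one weighted sample into an independent one through few steps, each of which can be hidden in the noise of those draws. The transformation uses the nonreversible walk of Diaconis, Holmes and Neal (2000).

With $C$ large, set
$$n=\lceil C(N\rho^2+\gamma^{-2})\lambda^2\rceil,\qquad K=\lceil\sqrt{32N/n}\,\rceil,\qquad L=\lceil6\ln(1000n)\rceil .$$
Fix $P$. A *configuration* $(x,J)$ consists of points $x_1,\dots,x_n$ and levels $J_1,\dots,J_n\in[K]$. It is *standard* if the points have law $P$, the levels are uniform, and all of them are independent. Define
$$P_{x,J}=\frac{\sum_iJ_i^2\,\delta_{x_i}}{\sum_iJ_i^2},\qquad \nu_{x,J}=\nu_{P_{x,J}} .$$

**Step 1: Poisson counts.** Given a standard configuration, draw independent counts $c_i\sim\mathrm{Poi}(J_i^2)$. Let $D$ be the multiset with $c_i$ copies of $x_i$.

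A Poisson variable with integer mean is at least its mean with probability at least $1/2$. So each index satisfies $c_i\ge J_i^2\ge K^2/4$ with probability at least $1/4$. By the Chernoff bound, except with probability $e^{-n/32}$,
$$|D|\ge nK^2/32\ge N\qquad\text{and}\qquad\sum_iJ_i^2\ge nK^2/32.\tag{5}$$

If $|D|\ge N$, let $\tilde\kappa(D)$ be the average of $\kappa$ over ordered samples of size $N$ drawn from $D$ without replacement. Otherwise let it be any fixed law. Given the configuration and $|D|$, the multiset is an i.i.d. sample from $P_{x,J}$. Convexity therefore gives
$$\mathbb E\,\mathrm{TV}(\tilde\kappa(D),\nu_{x,J})\le\rho':=\rho+e^{-n/32}.\tag{6}$$

**Step 2: One hidden move.** For $1\le e<K$, let edge $e$ join levels $e$ and $e+1$. Edge $K$ is a loop at level $K$. Edge $0$ is a loop at level $1$, and crossing it replaces the point by a fresh draw from $P$.

In one *move*, the indices act independently. An index at level $j$ rests with probability $5/6$, and crosses each of the edges $j-1$ and $j$ with probability $1/12$. If $(x,J)$ is standard and $(x',J')$ is the result, then the joint law is symmetric in the two configurations. We claim that
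$$\mathbb E\,\mathrm{TV}(\nu_{x,J},\nu_{x',J'})\le2\rho'.\tag{7}$$

For the laws $\mathrm{Poi}(e^2)$ and $\mathrm{Poi}((e+1)^2)$, the sum $\sum_y\sqrt{p_yq_y}$ equals $\exp(-1/2)$. So their overlap exceeds $1/6$. Also $\mathrm{Poi}(1)$ gives mass more than $1/6$ to zero. Hence there are probability laws $\mu_0=\delta_0,\mu_1,\dots,\mu_K$ with $\mu_e/6\le\mathrm{Poi}(j^2)$ whenever edge $e$ touches level $j$.

Give an index that crosses edge $e$ a count drawn from $\mu_e$. Give an index that rests at level $j$ a count drawn from the probability law
$$\tfrac65\Big(\mathrm{Poi}(j^2)-\tfrac1{12}(\mu_{j-1}+\mu_j)\Big).$$
Given $(x,J)$ alone, the counts are independent with laws $\mathrm{Poi}(J_i^2)$. By symmetry, given $(x',J')$ alone, they are independent with laws $\mathrm{Poi}(J_i'^2)$. A point changes only when its count is zero, so both configurations produce the same multiset $D$. Applying (6) twice proves (7).

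**Step 3: Chaining the moves.** Inequality (7) uses only the joint law of two consecutive configurations. We are therefore free to correlate successive moves.

Run $L$ epochs of $2K$ moves. At the start of each epoch, each index independently becomes active with probability $1/6$ and receives a uniform direction. Inactive indices rest. Active indices advance one place per move along the cycle
$$(1,\uparrow)\to\cdots\to(K,\uparrow)\to(K,\downarrow)\to\cdots\to(1,\downarrow)\to(1,\uparrow),$$
where the last arrow is edge $0$. The uniform law on this cycle is invariant, so every move has the law described in Step 2.

In one epoch, an active index has its point replaced once and returns to its starting level. After $L$ epochs every point has been replaced, except with probability $n(5/6)^L\le0.001$. Hence, for independent $x,x'\sim P^n$ and common uniform levels $J$,
$$\mathbb E\,\mathrm{TV}(\nu_{x,J},\nu_{x',J})\le4KL\rho'+0.001\le0.01.\tag{8}$$
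For the last inequality, note that $L\lesssim\lambda+\ln C$ and $K\rho\lesssim\rho+1/(\sqrt C\lambda)$. Also $K\lesssim\sqrt N\le e^{\lambda/2}$ and $n\ge C\lambda^2$. So it suffices to choose $C$ large and then $c$ small.

**Step 4: The algorithm.** The seed consists of $J$ and a seed for correlated sampling. On input $x$, output a draw from $\nu_{x,J}$. By (8), this algorithm is $0.02$-replicable.

For accuracy, let $y$ be the output on $x'$. By (8) and the accuracy of $\kappa$,
$$\Pr[\operatorname{err}(y,P_{x,J})>\varepsilon]\le0.04 .$$
Let $u$ attain $\operatorname{err}(y,P)$. Given $J$, the pair $(y,u)$ is independent of $x$. Under the second inequality in (5), every weight in $P_{x,J}$ is at most $32/n$. The average of $\ell(y,u,\cdot)$ under $P_{x,J}$ then has mean $\operatorname{err}(y,P)$ and variance at most $32/n$. This average is at most $\operatorname{err}(y,P_{x,J})$. Chebyshev's inequality gives
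$$\Pr[\operatorname{err}(y,P)>\varepsilon+\gamma]\le0.04+e^{-n/32}+\frac{32}{n\gamma^2}\le0.1 .$$

**Part (b).** Join any $P$ and $P'$ by the mixtures $\cos^2\theta\,P+\sin^2\theta\,P'$, where $\theta$ runs from $0$ to $\pi/2$ in $\lceil2\sqrt N\rceil$ equal steps. The $N$-fold products of consecutive mixtures have overlap at least
$$\tfrac12\cos^{2N}\!\Big(\frac\pi{4\sqrt N}\Big)\ge\tfrac12\Big(1-\frac{\pi^2}{16}\Big)>\frac16 .$$
Integrate the triangle inequality through $\kappa(x)$ over their common part. This shows that consecutive output laws are within $12\rho$ in total variation.

Thus $\mathrm{TV}(\nu_P,\nu_{P'})\le36\rho\sqrt N\le0.05$ for small $c$. A draw from one fixed $\nu_{P'}$, made with the seed, is then acceptable with probability at least $0.92$ for every $P$. It uses no data. ∎

### A.6 Proof of Theorem 2

We first check that accuracy $\varepsilon+\gamma/2$ is an $a$-relaxation of accuracy $\varepsilon$, for $a=\lceil16/\gamma^2\rceil$. Suppose $\operatorname{err}(y,P)>\varepsilon+\gamma/2$, attained at $u$. The $b$ fixed points shift the empirical mean of $\ell(y,u,\cdot)$ by at most $2/a\le\gamma/4$. The random points contribute variance at most $1/(ab)$. So $y$ is acceptable for $\hat P$ with probability at most $16/(ab\gamma^2)\le1/b$.

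Let $N=N(T,\varepsilon)$. We may assume $n^*(\varepsilon+\gamma)\ge1$, which forces $N\ge1$. We may also assume $N\le c'T/\Lambda^3$ for a small constant $c'$, which forces $T\ge200$.

Theorem 3 and convexity give a solver that satisfies the hypotheses of Theorem 4 at accuracy $\varepsilon+\gamma/2$, with
$$\rho^2=h\lesssim N\Lambda/T\le c'/\Lambda^2 .$$
Since $n^*(\varepsilon+\gamma/2)\ge1$, part (b) gives $N\rho^2>c$. Part (a), with slack $\gamma/2$, then gives
$$n^*(\varepsilon+\gamma)\lesssim(N\rho^2+\gamma^{-2})\Lambda^2\lesssim\frac{N\rho^2\Lambda^2}{\gamma^2}\lesssim\frac{N^2\Lambda^3}{\gamma^2T}.$$
Rearranging completes the proof. ∎

### A.7 Proof of Corollary 1

We use two published results.

- A class of finite Littlestone dimension has a replicable agnostic learner whose sample size depends only on that dimension and on the accuracy, confidence and replicability parameters (Bun et al. 2023; Kalavasis et al. 2023).
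- A class of infinite Littlestone dimension contains thresholds on $D$ points, for every $D$. An $m$-sample learner for these thresholds needs $m=\Omega(\log^*D)$ if it is $(0.1,O(1/(m^2\log m)))$-differentially private and has error at most $1/16$ with probability at least $15/16$ (Alon et al. 2019).

Suppose the dimension is finite. The first result and Theorem 1 give the upper bound. Two members of $\mathcal C$ disagree at some point, and the two labelings of that point have disjoint sets of acceptable answers. So $n^*(2\varepsilon)\ge1$, and Theorem 2 gives the lower bound.

Suppose the dimension is infinite, and that $n^*(0.02)\le n$ on all finite domains. We apply the conversion of Bun, Livni and Moran (2020). As in Appendix A.3, at least $3/8$ of the seeds have an accurate answer of probability at least $0.8$. For each of $20$ seeds, run the learner on $O(\log(1/\delta))$ fresh blocks, and release the frequent outputs through a private stable histogram. Select among them with the exponential mechanism on further data.

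This gives a $(0.1,\delta)$-private learner with the accuracy required above and $O(n\log(1/\delta))$ samples. For small fixed $\delta$ and large $D$, it contradicts the second result. Hence $n^*(0.02)$ is unbounded, and Theorem 2 gives $\tilde\Omega(T)$. Sample splitting gives $O(T\ln T)$, since the VC dimension is finite. ∎

### A.8 Proof of Theorem 5

**Part (a).** Let $\Delta=\sigma\sqrt{8\ln(100kT)/N}+2\zeta$. Join two list points if their distance is at most $\Delta$. Each component has a spanning tree of length at most $(k-1)\Delta$. The midpoint of a longest path in this tree is within $(k-1)\Delta/2$ of the whole component. Call it the component's center.

The master finds the list point nearest to the clean sample mean $\bar X$, and publishes the center of its component.

Let $\theta_t$ be the first list point within $\zeta$ of $\mu_t$. Consider an ideal game in which the answer is always the center of the component of $\theta_t$. That answer has error at most $(k-1)\Delta/2+\zeta$, which is the stated bound. The queries of the ideal game are independent of the clean sample.

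On an ideal query, the master prefers a point $\theta'$ in another component only if
$$\Big\langle\bar X-\mu_t,\frac{\theta'-\theta_t}{\|\theta'-\theta_t\|}\Big\rangle>\frac\Delta2-\zeta .$$
This has probability at most $1/(100kT)$. So with probability at least $0.99$ it happens for no $t$ and no $\theta'$. By induction on $t$, the real and ideal games then coincide.

**Part (b).** Let $\Delta=(1-\eta/2)\sigma\sqrt{8\ln T/N}$, so that $\zeta=o(\Delta)$ and $\Delta=o(\sigma)$. Use the fixed list $\{0,\Delta,\dots,(k-1)\Delta\}$ and queries with values in $\{\pm\sigma\}$. Such queries are always $\sigma$-sub-Gaussian. Let $\mathcal P$ contain the laws whose mean is within $\zeta$ of the list.

Suppose a master achieves the stated error. Comparing $g_t$ with $(k-1)\Delta/2$ then solves a binary task. The answer must be $0$ near the first list point and $1$ near the last, and is unconstrained near the others.

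Let $P_j$ be the law on $\{\pm\sigma\}$ with mean $j\Delta$. By Chebyshev's inequality, the restriction to $\{P_0,\dots,P_{k-1}\}$ is a $4N$-relaxation. Theorem 3 gives a solver with $h=T^{-1+o(1)}$ and $\mathrm{TV}(\nu_{P_0},\nu_{P_{k-1}})\ge0.9$.

Let $\omega$ be the smallest overlap between consecutive laws $P_j^N$ and $P_{j+1}^N$. By convexity, $\mathbb E_{x\sim P_j^N}H^2(\kappa(x),\nu_{P_j})\le h$. Integrating the squared triangle inequality over the common part gives
$$\omega H^2(\nu_{P_j},\nu_{P_{j+1}})\le4h .$$
Hence $0.9\le2(k-1)\sqrt{h/\omega}$, that is, $\omega\le T^{-1+o(1)}$.

On the other hand, consider the sequences whose mean is the attainable value nearest to $(j+\frac12)\Delta$. Both product laws are constant on this set. By the method of types, each gives it probability at least
$$\frac1{N+1}\exp\Big(-(1+o(1))\frac{N\Delta^2}{8\sigma^2}\Big)=T^{-(1-\eta/2)^2+o(1)} .$$
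This is a lower bound on $\omega$, a contradiction. ∎

### A.9 Proof of Proposition 1

We use the notation of Liu et al. (2023). Their aggregator discards messages of norm above $m^{1/3}$. It then filters while the $p$-th eigenvalue of the message covariance is at least $\lambda_c$. It returns $\mathbf P\mathbf X_0+(\mathbf I-\mathbf P)\mu(S)$, where $\mathbf X_0$ is the clean gradient, $\mu(S)$ is the mean of the remaining messages, and $\mathbf P$ projects onto the top $p$ eigenvectors.

Let $f(\mathbf w,\mathbf z)=\frac12\|\mathbf w-\mathbf z\|^2$ and $\mathbf Z\sim\mathcal N(0,\mathbf I_d)$. Start at $\mathbf w_0=\mathbf w^*=0$ with step size $1$. The master and each worker hold $N_A=n=\lceil\sqrt d\rceil$ samples. Take
$$\alpha=\tfrac14,\quad m=4d^3,\quad p=33,\quad\lambda_c=100/n,\quad\delta=0.1 .$$
For large $d$ their hypotheses hold, and their error bound is $O(d^{-1/4}\sqrt{\ln d})$.

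Let $\bar{\mathbf Z}$ be the mean of the clean sample. With probability tending to one, three events hold.

- $\|\bar{\mathbf Z}\|\ge d^{1/4}/2$.
- All local means, including $\bar{\mathbf Z}$, have norm $O(\sqrt d)$.
- The covariance of the honest messages, which does not depend on $t$, has norm at most $2/n$.

In each round the attackers choose a unit vector $\mathbf u$. Let $\bar{\mathbf X}$ be the mean of the $d^3$ honest messages. The attackers send the reflections of these messages in the hyperplane through $\bar{\mathbf X}$ normal to $\mathbf u$. They also send $d^3$ copies of each of $\bar{\mathbf X}\pm\mathbf u$.

The overall mean is then $\bar{\mathbf X}$. The vector $\mathbf u$ is an eigenvector of the covariance with eigenvalue at least $1/2$, and all other eigenvalues are at most $1/n$. By induction, all iterates and messages have norm $O(\sqrt d)$. So nothing is discarded or filtered, and $\mathbf P\mathbf u=\mathbf u$. Since $\mathbf X_0=\mathbf w_t-\bar{\mathbf Z}$,
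$$\langle\mathbf u,\mathbf w_{t+1}\rangle=\langle\mathbf u,\bar{\mathbf Z}\rangle .$$
Choosing the coordinate vectors in the first $d$ rounds reveals $\bar{\mathbf Z}$. Choosing $\mathbf u=\bar{\mathbf Z}/\|\bar{\mathbf Z}\|$ in the last round gives $\|\mathbf w_T-\mathbf w^*\|\ge\|\bar{\mathbf Z}\|\ge d^{1/4}/2$. ∎
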